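\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\vb}{{\bm b}}
\newcommand{\vp}{{\bm p}}
\newcommand{\vphi}{{\bm\phi}}
\newcommand{\vpsi}{{\bm\psi}}
\newcommand{\vPsi}{{\bm\Psi}}
\newcommand{\vTheta}{{\bm\Theta}}
\DeclareMathOperator{\Div}{div}
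\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title[Deep least squares for high-dimensional obstacle problems]{Deep first-order system least squares for the obstacle problem without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the deep first-order system least-squares method of Acosta, Bel\'en, Bersetche and Borthagaray for the obstacle problem. We prove that the numbers of parameters and of collocation points needed to reach accuracy $\eps$ in the least-squares norm are polynomial in the dimension, in $1/\eps$, and in the complexity of networks describing the data and the domain. The exponents are absolute constants, and nothing is assumed about the solution or the free boundary. We also determine the domains on which the method converges: among bounded domains whose boundary has measure zero, they are exactly the stable ones. This class is larger than that of Lipschitz domains, but it excludes the slit disc.
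\end{abstract}

\maketitle

\section{Introduction}

The obstacle problem is the model elliptic variational inequality. In two dimensions it describes a membrane in contact with a rigid body. In high dimensions it describes the value of optimally stopping a diffusion with many components. Mesh-based methods are not viable in the latter regime, and it is natural to ask whether neural network methods can do better. The main difficulty is the contact set, which is unknown, may be very irregular, and depends on the data in a nonlinear and nonlocal way.

Acosta, Bel\'en, Bersetche and Borthagaray \cite{ABBB} combined the first-order system least-squares (FOSLS) functional of F\"uhrer \cite{Fuhrer} with the Deep FOSLS approach of \cite{BB}. Their method represents the solution, the flux and the multiplier by networks, builds the constraints into the ansatz, and minimizes a Monte Carlo version of the functional. Their main result \cite[Theorem 4.3]{ABBB} states that, on a Lipschitz domain, any accuracy is almost surely attained once the network, the regularization radius and the sample are large enough. The proof is by $\Gamma$-convergence and bounds none of these three quantities. The behavior in high dimensions and on non-Lipschitz domains is examined there only numerically.

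In this paper we prove a quantitative version of that theorem which is free of the curse of dimensionality. Suppose that the data and the domain are described, to the precision required for accuracy $\eps$, with complexity $S$ (Assumption \ref{ass:data}). Theorem \ref{teo:main} shows that ReLU networks with
\[
(dS)^c \text{ parameters, trained on } (dS)^c \text{ random points,}
\]
yield an error $O(\eps)$ in the least-squares norm, which controls the $H^1$-error of the solution. Here $c$ is an absolute constant. Every problem covered by \cite{ABBB} satisfies the assumption with some finite $S$, and $S$ is polynomial in $d$ and $1/\eps$ for natural families of problems. In addition, Theorem \ref{teo:domains} replaces the Lipschitz condition on the domain by one that is necessary and sufficient when $|\partial\Omega|=0$.

As in \cite{ABBB}, our results concern near-minimizers of the discrete loss, and we do not analyze the training algorithm. Unlike that work, we regularize by bounding the networks and their gradients rather than their parameters; see Remark \ref{rem:ball}. The exponent $c$ that our proof gives is very large.

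\subsection{Related work}
Error estimates for neural network approximations of obstacle problems are available for energy formulations \cite{Cheng,Zhao} and for a min-max formulation \cite{Alphonse}. Khan, Mardal and Mishra \cite{Khan} use a mixed least-squares loss and obtain near-optimal recovery rates for Besov data, with exponents that decay like $1/d$. These analyses do not give bounds that are polynomial in the dimension.

Polynomial bounds on the network size are known for linear Kolmogorov equations \cite{GHJW}, for semilinear heat equations \cite{HJKN}, and, in the $L^2$-norm, for the Poisson equation on convex domains \cite{GH}. We borrow from these works the idea of freezing the randomness of a Monte Carlo method in order to obtain a network. The bounds in \cite{HJKN} are exponential in the Lipschitz constant of the nonlinearity, so they are lost when the obstacle is penalized. For optimal stopping in discrete time, Gonon \cite{Gonon} proves polynomial $L^2$ expression rates when the number of dates is fixed. Goldberg and Chen \cite{GC} give a simulation algorithm whose cost is polynomial in the number of dates, with a degree that grows like $1/\eps$. Our application needs polynomial dependence on both quantities, so we prove such a bound as a tool in Section \ref{sub:stopping}. Pointwise values are not enough for the least-squares method, which also needs gradients, the divergence of the flux up to the boundary, complementarity, and exact constraints. We know of no earlier polynomial bound for a neural network method for the elliptic obstacle problem in the energy norm.

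\subsection{Organization of the paper}
Section \ref{sec:formulation} recalls the least-squares formulation, and Section \ref{sec:method} specifies the networks and the discrete loss. Section \ref{sec:analysis} contains the convergence theorem, the construction behind it, and the characterization of the admissible domains. Section \ref{sec:examples} applies the results to high-dimensional problems and to the slit disc.

\section{Variational and Least-Squares Formulations}\label{sec:formulation}

Let $\Omega\subset\R^d$ be a bounded domain, $f\in L^2(\Omega)$ and $g\in H^1_0(\Omega)$. Since $|\Omega|$ may be exponentially large or small in $d$, we take the inner product $(\cdot,\cdot)$, the $L^2$-norm $\|\cdot\|$ and the $L^1$-norm $\|\cdot\|_1$ with respect to the \emph{uniform probability measure} on $\Omega$. We let $C_P$ be a constant with $\|v\|\le C_P\|\nabla v\|$ on $H^1_0(\Omega)$. If $\Omega\subset(-1,1)^d$, one can take $C_P=1$. Throughout, $c$ denotes absolute constants and $C$ denotes constants that depend only on $C_P$. We write $s_\pm=\max\{\pm s,0\}$, and $\clip(s;a,b)$ for the point of $[a,b]$ nearest to $s$.

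The solution of the obstacle problem is the unique $u_0\in H^1_0(\Omega)$ with $u_0\ge g$ and
\begin{equation}\label{eq:VI}
(\nabla u_0,\nabla(u-u_0))\ge(f,u-u_0)\qquad\text{for all } u\in H^1_0(\Omega),\ u\ge g .
\end{equation}
Following \cite{ABBB}, we equip $\calW:=H^1_0(\Omega)\times L^2(\Omega;\R^d)\times L^2(\Omega)$ with the norm given by $\|(u,\vphi,\gamma)\|_\calW^2:=\|\nabla u\|^2+\|\vphi\|^2+\|\gamma\|^2$. A triple $\vp=(u,\vphi,\gamma)$ is \emph{admissible} if $u\ge g$ and $\gamma-\Div\vphi\ge0$ in $H^{-1}(\Omega)$. The least-squares functional is
\begin{equation}\label{eq:L}
\calL(\vp):=\|\gamma+f\|^2+\|\nabla u-\vphi\|^2+(\gamma,u-g)+(\vphi,\nabla(u-g)).
\end{equation}
Its last two terms add up to $\langle\gamma-\Div\vphi,u-g\rangle$, which is nonnegative for admissible triples. The functional vanishes at $\vp_0:=(u_0,\nabla u_0,-f)$. The next estimate is due to F\"uhrer \cite[Theorem 1]{Fuhrer}. We give the proof to show that it involves neither the dimension nor the regularity of $\Omega$.

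\begin{proposition}[coercivity]\label{prop:coercive}
Every admissible $\vp$ satisfies $\|\vp-\vp_0\|_\calW^2\le C\calL(\vp)$.
\end{proposition}
\begin{proof}
Let $e=u-u_0$ and $\lambda=\gamma-\Div\vphi$. Since $u_0\ge g$, we have $(\gamma,e)+(\vphi,\nabla e)=\langle\lambda,e\rangle\le\langle\lambda,u-g\rangle$. Together with \eqref{eq:VI}, this gives
\[
\|\nabla e\|^2\le(\nabla u-\vphi,\nabla e)-(\gamma+f,e)+\langle\lambda,u-g\rangle .
\]
Hence $\|\nabla e\|^2\le2(1+C_P^2)\calL(\vp)$. Finally, $\|\vphi-\nabla u_0\|\le\|\vphi-\nabla u\|+\|\nabla e\|$.
\end{proof}

\section{Description of the method}\label{sec:method}

\subsection{Networks and admissibility conditions}
A \emph{network} with $n$ neurons computes $n$ numbers in succession. Each is the positive part of an affine function of the input $x$ and of the preceding numbers, and the output is an affine function of $x$ and of all of them. We say that the network has \emph{complexity} at most $S$ if $n\le S$ and each output component is bounded by $S$ and $S$-Lipschitz on the whole space. By carrying $x_+$, $x_-$ and the neurons already computed from layer to layer, such a network can be written as a fully connected ReLU network of depth and width $K$, for any $K>n+2d$.

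Let $d_{\partial\Omega}$ be a surrogate distance function \cite[Definition 3.1]{ABBB}, that is, a Lipschitz function on $\overline\Omega$ comparable to $\dist(\cdot,\partial\Omega)$. After multiplying it by a constant, we may assume that it is $1$-Lipschitz. We fix a $1$-Lipschitz extension $\rho:\R^d\to[-1,\infty)$ that is negative outside $\overline\Omega$ and equals $-1$ outside a bounded set. One choice is $\rho=-\min\{1,\dist(\cdot,\Omega)\}$ outside $\Omega$.

Let $v_\vTheta,\eta_\vTheta:\R^d\to\R$ and $\vpsi_\vTheta:\R^d\to\R^d$ be fully connected ReLU networks of depth and width $K\ge d$. Their parameters form a vector $\vTheta\in\R^m$ with $m\le cK^3$. The ansatz of \cite{ABBB} is
\begin{equation}\label{eq:ansatz}
\vp_\vTheta=(u_\vTheta,\vpsi_\vTheta,\gamma_\vTheta):=\big(g+\rho\,(v_\vTheta)_+,\ \vpsi_\vTheta,\ \Div\vpsi_\vTheta+(\eta_\vTheta)_+\big),
\end{equation}
and it is admissible for every $\vTheta$.

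\subsection{Computational aspects}
The parameters range over the set
\[
\calP_K:=\{\vTheta:\text{the components of }v_\vTheta,\vpsi_\vTheta,\eta_\vTheta,\nabla v_\vTheta,\nabla\vpsi_\vTheta\text{ are bounded by }K\text{ a.e. in }\Omega\}.
\]
Given independent points $x_1,x_2,\dots$, uniformly distributed in $\Omega$, the method minimizes
\[
L_N(\vTheta):=\frac1N\sum_{k=1}^N\ell_\vTheta(x_k),\qquad
\ell_\vTheta:=(\gamma_\vTheta+f)^2+|\nabla u_\vTheta-\vpsi_\vTheta|^2+\gamma_\vTheta(u_\vTheta-g)+\vpsi_\vTheta\cdot\nabla(u_\vTheta-g).
\]
To define $\ell_\vTheta$ at every point, we fix Borel representatives of $f$, $\nabla g$ and $\nabla\rho$. We differentiate the networks by the chain rule with $\mathrm{ReLU}'(0)=0$, and we truncate their outputs and partial derivatives to $[-K,K]$. For $\vTheta\in\calP_K$ these conventions matter only on a null set, so that $\E L_N(\vTheta)=\calL(\vp_\vTheta)$.

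\section{Convergence analysis}\label{sec:analysis}

By Proposition \ref{prop:coercive}, it suffices to control the quadrature error and to find one network of moderate size with a small loss. We obtain that network from a simulation algorithm for optimal stopping, which we present first.

\subsection{Optimal stopping}\label{sub:stopping}
The notation of this subsection is local to it. We use the following model of computation.

\begin{definition}[program]
A \emph{program} of length $n$ is a list of $n$ instructions. Each produces a real number in one of three ways:
\begin{itemize}
\item it reads a coordinate of the input or of a random seed, whose law does not depend on the input;
\item it forms an affine combination, with fixed coefficients, of two earlier numbers;
\item given earlier numbers $a_0,a_1,a_2$, it selects $a_1$ if $a_0>0$ and $a_2$ otherwise.
\end{itemize}
\end{definition}

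Programs can evaluate networks, maxima, medians, and integer parts in a prescribed range, at polynomial cost. All loops below have a priori bounds. They are run up to the bound, and the superfluous iterations are discarded by selections.

Let $T\ge2$, and consider a Markov chain on $\R^d\cup\{\dagger\}$. A transition from $x$ produces a reward $\xi$ and a new state $X'$, with $|\xi|\le1/T$ and $\PP_x(X'=\dagger)\ge1/T$. The state $\dagger$ is absorbing and has no reward. We assume that transitions are generated by a program of length at most $Q$, where $Q\ge d$. By the contraction principle, the equation
\begin{equation}\label{eq:Bellman}
W(x)=\big(\E_x[\xi+W(X')]\big)_+,\qquad W(\dagger)=0,
\end{equation}
has a unique bounded solution, and $0\le W\le1$. An \emph{$\eps$-evaluator} is a program which, for every input $x$, returns $W(x)$ within $\eps$ with probability at least $3/4$. The median of $\lceil cR\rceil$ independent runs has failure probability at most $e^{-R}$.

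We shall build an $\eps$-evaluator from less accurate ones, by replacing the stopping problem at $x$ with a sequence of smaller and smaller problems. Subtracting a martingale from the payoff is the basis of the dual methods of \cite{HK,Rogers}, and this operation is iterated in \cite{CG,GC}. As in multilevel methods \cite{HJKN}, expensive evaluators will be called only a few times.

\begin{definition}[reduced model]\label{def:model}
Fix $x$ and $\eps$. A \emph{model of ratio $R$} is a Markov chain on the times $0,\dots,n$, with $n\le R^{10}$, whose state records its history, together with functions $X_t,Y_t,Z_t,O_t$ of the state such that:
\begin{enumerate}[(a)]
\item $Y$ is a supermartingale, $Y_0=W(x)$, and $W(x)-\eps R/2\le Z_t\le Y_t\le W(x)+\eps R/2$;
\item some stopping time $\tau$ satisfies $\E Z_\tau\ge W(x)-\eps R^{-2}$;
\item $X_t\in\R^d\cup\{\dagger\}$ and $|Y_t-W(X_t)-O_t|\le\eps R^{-2}$;
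\item $X_t,Z_t,O_t$ are stored in the state, and a program, the \emph{simulator}, samples the initial state and each transition with an error of at most $e^{-R}$ in total variation.
\end{enumerate}
\end{definition}

The process $Y$ is used only in the analysis and need not be computable.

\begin{lemma}[compression]\label{lem:compress}
There are absolute constants $R_*$ and $c_1$ such that every model of ratio $R>R_*$ gives rise to a model of ratio $R':=R^{11/12}$. The new simulator makes at most $R^{c_1}$ calls to the old one and at most $R^{c_1}$ calls to an $\eps\sqrt R$-evaluator. A new state consists of an old state and at most $R^{c_1}$ further numbers. The number of remaining instructions is polynomial in $R$ and in the length of a state.
\end{lemma}
\begin{proof}
We choose units in which $\eps R=1$, and set
\[
h:=R^{-1/6},\qquad H:=h^{2/3},\qquad \delta:=2h^3,\qquad\alpha:=h^{18}.
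\]
Thus $\eps\sqrt R=h^3$, $\eps R^{-2}=\alpha$, $\eps R'=h^{1/2}$ and $\eps(R')^{-2}=h^{17}$. Taking $R_*$ large makes $h$ as small as needed.

We shall enlarge the chain five times. Each time we append to the state, at every $t$, a number computed from the current state and from fresh randomness. This does not change the conditional law of the future of the variables already present. Their conditional expectations given the state at time $t$ are therefore unaffected, and we denote them by $\E_t$.

The first enlargement is an estimate of $W(X_t)$ within $h^3$, obtained as a median of runs of the evaluator. The next three are estimates of conditional expectations of variables that range in an interval of length $4$. By Hoeffding's inequality, an average over $\lceil R^{26}\rceil$ independent continuations of the chain has error at most $R^{-12}$. Each of these estimates fails with probability at most $e^{-R}$. In the \emph{definition} of the enlarged chain we use exact transitions and replace a failed estimate by the exact value, so that all tolerances hold surely. The \emph{simulator} uses the old simulator and omits the replacement. Each enlargement multiplies the number of calls by at most $R^c$, so a coupling shows that its error is at most $R^ce^{-R}\le e^{-R'}$.

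Adding $O_t$ to the first estimate gives $\widetilde Y_t$ with $|\widetilde Y_t-Y_t|\le\delta$. We let $A_t:=\sum_{s<t}(Y_s-\E_sY_{s+1})$. Then $A$ is nondecreasing, $A_{t+1}$ is known at time $t$, and $Y+A$ is a martingale.

\emph{Step 1: a clock.} Set $L_0=\widetilde Y_0$. For $t\ge1$, set $L_t=\widetilde Y_t$ if $|\widetilde Y_t-L_{t-1}|>h$, and $L_t=L_{t-1}$ otherwise. Then $|L_t-Y_t|\le h+\delta$. With $p_s:=\E_s|L_{s+1}-L_s|$, we claim that
\begin{equation}\label{eq:TV}
\E_t\sum_{t\le s<n}p_s\le2+4/h .
\end{equation}
The first jump of $L$ after time $t$ has size at most $2$. If $D$ is the increment of $Y$ between two consecutive jumps, then $|D|\ge h-2\delta\ge h/2$, and the later jump has size at most $|D|+2\delta\le4D^2/h$. The process $J=W(x)+\frac12-Y$ is a submartingale with values in $[0,1]$. Hence $\E_t(J_{\nu'}-J_\nu)^2\le\E_t(J_{\nu'}^2-J_\nu^2)$ for stopping times $t\le\nu\le\nu'$, and $\E_t\sum D^2\le1$. This proves \eqref{eq:TV}.

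We append estimates $\hat p_t\in[p_t,p_t+h/n]$. We call $t$ a \emph{tick} if $t\in\{0,n\}$ or if the integer part of $h^{-1}\sum_{s\le t}\hat p_s$ increases at $t$. Let $t^+$ be the first tick that is $\ge t$. Since $\sum_{t\le s<t^+}p_s\le h$, we have $\E_t|L_{t^+}-L_t|\le h$, and therefore
\begin{equation}\label{eq:tick}
\E_t[A_{t^+}-A_t]=\E_t[Y_t-Y_{t^+}]\le4h .
\end{equation}
Moreover, \eqref{eq:TV} gives
\begin{equation}\label{eq:count}
\E_t\,\#\{\text{ticks in }[t,n)\}\le2+(2+4/h+h)/h\le5h^{-2}.
\end{equation}

\emph{Step 2: detecting the growth of $A$.} At a tick $t<n$, let
\[
b_t:=\E_t[A_{(t+1)^+}-A_t]=\E_t[Y_t-Y_{(t+1)^+}].
\]
We estimate $\E_t[\widetilde Y_t-\widetilde Y_{(t+1)^+}]$ within $\delta$, subtract $3\delta$, and take the positive part. This gives $\hat b_t\ge0$ with $b_t-6\delta\le\hat b_t\le b_t$. At all other times we put $b_t=\hat b_t=0$. Let $\zeta$ be the first $t$ with $\sum_{s\le t}\hat b_s>H$, or $n$ if there is none. It is a tick. On $\{t\le\zeta\}$, \eqref{eq:tick} and \eqref{eq:count} yield
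\begin{equation}\label{eq:drift}
\E_t[A_\zeta-A_t]=\E_t[A_{t^+}-A_t]+\E_t\sum_{t\le s<\zeta}b_s\le4h+H+30\delta h^{-2}=H+64h .
\end{equation}

Next we show that $\zeta$ rarely occurs too early:
\begin{equation}\label{eq:false}
\PP(\zeta<n,\ A_{\zeta+1}\le h)\le\alpha .
\end{equation}
Put $\beta_s:=b_s\one_{\{A_{s+1}\le h\}}$ for $s<n$. Given $t$, let $\nu$ be the first $s\ge t$ with $A_{s+1}>h$, or $n$ if there is none. If $\nu>t$, then $A_\nu\le h$. Applying \eqref{eq:tick} at $\nu$, we get
\[
\E_t\sum_{s\ge t}\beta_s\le\E_t\big[(A_{\nu^+}-A_t)\one_{\{\nu>t\}}\big]\le5h .
\]
We now use Khas'minskii's argument. Since $(\sum\beta_s)^j\le j!\sum_{s_1\le\dots\le s_j}\beta_{s_1}\cdots\beta_{s_j}$, successive conditioning gives $\E(\sum\beta_s)^j\le j!\,(5h)^j$. Thus $\E\exp(\sum\beta_s/(10h))\le2$. On the event in \eqref{eq:false} we have $\sum\beta_s>H$, so its probability is at most $2\exp(-h^{-1/3}/10)\le\alpha$.

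\emph{Step 3: reducing the range.} Consider the martingale $U_t:=\E_t\widetilde Y_\zeta$, and append estimates $\widehat U_t$ of it within $\alpha$. For $t\le\zeta$ define $X'_t:=X_t$ and
\[
Y'_t:=Y_t-U_t+U_0,\quad O'_t:=O_t-\widehat U_t+\widehat U_0,\quad
Z'_t:=\max\{Z_t-\widehat U_t+\widehat U_0-2\alpha,\ \widetilde Y_0-3H\},
\]
and keep the four processes constant after $\zeta$. Then $Y'$ is a supermartingale starting at $W(x)$, and $|Y'_t-W(X'_t)-O'_t|\le3\alpha$. By \eqref{eq:drift}, we have $-\delta\le Y_t-U_t\le H+64h+\delta$ for $t\le\zeta$, and so $|Y'_t-W(x)|\le2H$. It follows that
\[
W(x)-4H\le Z'_t\le Y'_t\le W(x)+2H .
\]
Since $4H\le h^{1/2}/2$, properties (a) and (c) hold with the ratio $R'$.

For $t\le\zeta$ we also have $Y'_t-Z'_t\le\min\{Y_t-Z_t+4\alpha,\,6H\}$. Property (b) says that $\E[A_\tau+Y_\tau-Z_\tau]\le\alpha$. If $\zeta<\tau$, then $A_{\zeta+1}\le A_\tau$, so Markov's inequality and \eqref{eq:false} give $\PP(\zeta<\tau)\le\alpha/h+\alpha$. With $\tau':=\min\{\tau,\zeta\}$, we conclude that
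\begin{equation}\label{eq:loss}
W(x)-\E Z'_{\tau'}=\E[A_{\tau'}+Y'_{\tau'}-Z'_{\tau'}]\le5\alpha+12H\alpha/h\le h^{17}/2 .
\end{equation}

\emph{Step 4: reducing the horizon.} The \emph{level} of a time $t$ is $\lfloor(Z'_t-Z'_0)/\alpha\rfloor$. Let $\pi_t$ be the conditional probability, at time $t$, that no later time has the same level. A trajectory visits at most $1/\alpha+2$ levels, so $\E\sum\pi_t\le1/\alpha+2$. In the fifth enlargement we run $k:=\lceil1/\alpha\rceil$ independent continuations from time $t$, and we \emph{mark} $t$ if one of them never returns to the level of $t$. The times $0$ and $n$ are always marked. For $t>0$ the probability of a mark is $q_t=1-(1-\pi_t)^k\le k\pi_t$, so the expected number of marks is at most $2\alpha^{-2}$. For all $t$ we have $(1-q_t)\pi_t\le q_t/k$.

Let $\tau''$ be the first marked time $\ge\tau'$ with the same level as $\tau'$, or $n$ if there is none. Let $E_t$ be the event that $t\ge\tau'$, that $t$ has this level, and that no time in $[\tau',t)$ with this level is marked. If the search fails, then at the last visit $t$ to the level, $E_t$ occurs and $t$ is unmarked. Hence the probability of failure is
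\[
\sum_t\E[\one_{E_t}(1-q_t)\pi_t]\le\frac1k\sum_t\E[\one_{E_t}q_t]\le\frac1k\le\alpha .
\]

The new model is the enlarged chain observed at its first $n'+1$ marked times, where $n':=\lceil2\alpha^{-3}\rceil\le(R')^{10}$. The final state is repeated if there are fewer marks. Properties (a) and (c) persist by optional sampling. Property (d) holds because one new transition takes at most $n$ enlarged ones. The probability that $\tau''$ is not among the observed times is at most $\alpha$, by Markov's inequality; in that case we stop at the last observed time. Since the range of $Z'$ is at most $1$, this rule loses at most $3\alpha$ relative to $\tau'$. Together with \eqref{eq:loss}, this gives (b).
\end{proof}

\begin{theorem}[evaluation of the value function]\label{teo:stopping}
For every $\eps\in(0,1)$ there is an $\eps$-evaluator of length at most $(QT/\eps)^c$.
\end{theorem}
\begin{proof}
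We may enlarge $R_*$. Let $R_0:=(R_*T/\eps)^2$ and $n:=\lceil3T\log R_0\rceil$. Let $X_t$ be the chain started at $x$, let $Z_t=O_t$ be the sum of the first $t$ rewards, and let $Y_t=Z_t+W(X_t)$. This is a model of ratio $R_0$. Indeed, $Y$ is a supermartingale by \eqref{eq:Bellman}, and $Y,Z$ differ from $W(x)$ by at most $n/T+1\le\eps R_0/2$. If $\tau$ is the minimum of $n$ and the first zero of $W(X_t)$, then $Y$ is a martingale up to $\tau$, and $W(x)-\E Z_\tau\le(1-1/T)^n\le\eps R_0^{-2}$.

Lemma \ref{lem:compress} produces models of ratios $R_{i+1}=R_i^{11/12}$. We stop at the first index $I$ with $R:=R_I\le R_*$, and solve the last model by the random tree method of \cite{BG}. Let $n$ now be its horizon, and let $V_n=Z_n$, $V_t=\max\{Z_t,\E_tV_{t+1}\}$. By (a) and (b), we have $Z\le V\le Y$ and $\E|V_0-W(x)|\le\eps R^{-2}$. Define $\widehat V_n=Z_n$. For $t<n$, simulate $\lceil R^{26}\rceil$ successors, compute $\widehat V_{t+1}$ at each, and clip these values to $[Z_t-\eps R,Z_t+\eps R]$. Let $\widehat V_t$ be the maximum of $Z_t$ and their average. The supremum $e_t$ of $\E|\widehat V_t-V_t|$ over the states satisfies
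\[
e_t\le e_{t+1}+\eps R\,(R^{-13}+2e^{-R}).
\]
Since $n\le R^{10}$ and $R>R_*^{11/12}$ is large, $e_0\le2\eps R^{-2}$. By Markov's inequality, $\widehat V_0$ is within $\eps$ of $W(x)$ with probability at least $1-3R^{-2}-e^{-R}\ge3/4$.

The tree makes at most $B$ calls to the last simulator, where $B$ is an absolute constant. Since $\prod_{i\le j<I}R_j\le R_i^{12}$, the $i$-th simulator and the $\eps\sqrt{R_i}$-evaluator are each called at most $BR_i^{12c_1}$ times. For accuracies $\ge1$ we use the constant $0$ as evaluator, and for the others we use the present construction recursively. The length $\Gamma(\eps)$ of the program then satisfies
\[
\Gamma(\eps)\le(QT/\eps)^{c_2}+\sum_{i<I,\ \eps\sqrt{R_i}<1}BR_i^{12c_1}\,\Gamma\big(\eps\sqrt{R_i}\big)
\]
with an absolute constant $c_2$. Because $R_i\ge2^{I-i}$ for $i<I$, there is an absolute $p\ge c_2$ such that $\sum_{i<I}BR_i^{12c_1-p/2}\le1/2$. Induction on the depth of the recursion gives $\Gamma(\eps)\le2(QT)^{c_2}\eps^{-p}$.
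\end{proof}

\subsection{Convergence of the method}
For a bounded open set $D$, let $\tau_D\in H^1_0(D)$ solve $-\Delta\tau_D=1$, extend it by zero, and let $\calT(D):=\int\tau_D\,dx$ be the torsional rigidity. For $s>-1$ we write $\Omega_s:=\{\rho>s\}$, so that $\Omega_0=\Omega$. Our hypotheses involve only the data and the domain.

\begin{assumption}\label{ass:data}
Let $\eps\in(0,1/2]$, $M\ge1$ and $\theta:=(\eps/M)^4$. We assume that there are $S$ and $r\in[1/S,\theta]$ such that $\Omega\subset(-S,S)^d$ and the following conditions hold.
\begin{enumerate}[1)]
\item There are networks $\vb:\R^d\to\R^d$ and $F:\R^d\to[-1,1]$ of complexity at most $S$ with
\begin{equation}\label{eq:H1}\tag{A1}
\|\nabla g-\vb\|+\|f+\Div\vb-MF\|\le\eps .
\end{equation}
\item There is a network $\tilde\rho$ of complexity at most $S$ with
\begin{equation}\label{eq:H2}\tag{A2}
\sup_{\R^d}|\rho-\tilde\rho|+\|\nabla(\rho-\tilde\rho)\|\le r^4 .
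\end{equation}
\item The boundary layer has a small effect on the torsional rigidity:
\begin{equation}\label{eq:H3}\tag{A3}
\calT(\Omega_{-4r})-\calT(\Omega_{4r})\le\theta|\Omega| .
\end{equation}
\end{enumerate}
\end{assumption}

Note that $S\ge M/\eps$. The assumption is verified in Sections \ref{sub:domains} and \ref{sec:examples}. We first bound the quadrature error, using two known facts.
\begin{itemize}
\item Suppose that membership in a family of sets with $m$ real parameters is decided by at most $j$ arithmetic operations and comparisons. Then the VC dimension of the family is at most $4m(j+2)$. This is the Goldberg--Jerrum bound \cite[Theorem 8.4]{AB}.
\item Consider a suitably measurable class of functions with envelope $\Phi$ whose subgraphs have VC dimension at most $V$, where $V\ge1$. The largest deviation $D_N$ between empirical and true means satisfies $\E D_N\le c\|\Phi\|\sqrt{V/N}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. Moreover, $(D_N)$ is a reverse submartingale \cite[Lemma 2.4.5]{VW}.
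\end{itemize}

\begin{lemma}[quadrature error]\label{lem:quadrature}
Let Assumption \ref{ass:data} hold and let $K\ge dS$. For every $N_0\ge1$, with probability at least $1-K^c/\sqrt{N_0}$,
\[
\calL(\vp_\vTheta)-\calL(\vp_{\vTheta'})\le L_N(\vTheta)-L_N(\vTheta')+2\eps^2\qquad\text{for all }N\ge N_0,\ \vTheta,\vTheta'\in\calP_K .
\]
\end{lemma}
\begin{proof}
Consider the functions $\ell_\vTheta-f^2-|\nabla g|^2$ for $\vTheta\in\R^m$. Because of the truncation and of the bound $\rho\le S$ in $\Omega$, they have the envelope $K^c(1+|f|+|\nabla g|)$. By \eqref{eq:H1}, $\|f\|+\|\nabla g\|\le K^c$. Each function is computed from $\vTheta$ and $(x,f(x),\nabla g(x),\rho(x),\nabla\rho(x))$ by at most $K^c$ arithmetic operations and comparisons. Hence $V\le K^c$, and the class is measurable in the required sense because it is jointly Borel in $(\vTheta,x)$. Thus $\E D_N\le K^c/\sqrt N$. Doob's maximal inequality gives $\PP(\sup_{N\ge N_0}D_N>\eps^2)\le\eps^{-2}K^c/\sqrt{N_0}$, and $\eps^{-1}\le K$. The subtracted terms cancel when two parameters are compared.
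\end{proof}

We can now state the main result. Its proof uses Proposition \ref{prop:approx}, which is established in the next subsection.

\begin{theorem}[convergence with polynomial complexity]\label{teo:main}
There are an absolute constant $c_0$ and a constant $C=C(C_P)$ with the following property. Let Assumption \ref{ass:data} hold, let $K\ge(dS)^{c_0}$ be an integer, and let $\beta\in(0,1)$. Then, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
\|\vp_\vTheta-\vp_0\|_\calW^2\le C\Big(\eps^2+L_N(\vTheta)-\inf_{\calP_K}L_N\Big)
\qquad\text{for all }N\ge K^{c_0}\beta^{-2}\text{ and all }\vTheta\in\calP_K .
\end{equation}
In particular, almost surely, the estimate holds for all sufficiently large $N$.
\end{theorem}
\begin{proof}
If $c_0$ is large, Proposition \ref{prop:approx} provides $\vTheta'\in\calP_K$ with $\calL(\vp_{\vTheta'})\le C\eps^2$. We apply Lemma \ref{lem:quadrature} with $N_0=\lceil K^{c_0}\beta^{-2}\rceil$, bound $L_N(\vTheta')$ from below by the infimum, and use Proposition \ref{prop:coercive}.
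\end{proof}

\begin{remark}\label{rem:ball}
In \cite{ABBB} the parameters range over a Euclidean ball. If that ball contains $\vTheta'$, the same proof gives \eqref{eq:main} on it, with the same polynomial number of parameters. In the truncation and in the sample size, $K$ must then be replaced by a number $K'\ge K$ that bounds the networks and their gradients over the ball. We do not claim that $K'$ is polynomial.
\end{remark}

\subsection{Approximation properties of neural networks}
In this subsection Assumption \ref{ass:data} is in force.

\subsubsection{A penalized problem in the whole space}
The solution has to be approximated from inside $\Omega$, because of the boundary condition. The flux has to be approximated from outside, because its divergence must be accurate up to the boundary. We therefore introduce two cutoffs and two potentials,
\[
\chi_1:=\clip(\tilde\rho/r-\tfrac52;0,1),\qquad\chi_2:=\clip(\tilde\rho/r+\tfrac32;0,1),\qquad q_j:=\theta+\kappa(1-\chi_j),
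\]
where $\kappa:=3d^2r^{-6}$. By \eqref{eq:H2}, $\chi_1=1$ in $\Omega_{4r}$ and $\chi_1=0$ outside $\Omega_{2r}$. Likewise, $\chi_2=1$ in $\Omega$ and $E:=\{\chi_2>0\}\subset\Omega_{-2r}$.

Let $B$ be a Brownian motion with generator $\Delta$, started at $0$. Put $\Lambda:=\kappa+\theta$, and let $\zeta$ be the position of $B$ at an independent exponential time of rate $\Lambda$. Then $(\Lambda-\Delta)^{-1}h(x)=\Lambda^{-1}\E h(x+\zeta)$ for bounded $h$. With $F_0:=\clip(F;-\chi_2,\chi_2)$, the contraction principle gives a unique bounded solution of
\begin{equation}\label{eq:z}
z(x)=\Lambda^{-1}\E\big[(F_0+\kappa\chi_2z_+)(x+\zeta)\big].
\end{equation}
This penalized obstacle problem corresponds to stopping at Poisson times, as in \cite{DW}. Clearly $z\ge-1/\Lambda\ge-\theta$. We set
\[
\lambda:=\kappa\chi_2z_-\in[0,1],\qquad H:=F_0+\lambda .
\]
Then $|H|\le2$, $H$ vanishes outside $E$, and $-\Delta z+q_2z=H$ in $\R^d$. In particular,
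\begin{equation}\label{eq:zOmega}
-\Delta z+\theta z=F+\lambda\quad\text{and}\quad\lambda z_+=0\qquad\text{in }\Omega .
\end{equation}

For $j=1,2$, let $G_jh$ be the unique bounded solution of $-\Delta y+q_jy=h$ in $\R^d$. Let $G_0h\in H^1_0(\Omega_{4r})$ solve $-\Delta y+\theta y=h$, and extend it by zero. We use the Feynman--Kac formula \cite{CZ},
\[
G_jh(x)=\E\int_0^\infty\exp\Big(-\int_0^tq_j(x+B_s)\,ds\Big)h(x+B_t)\,dt .
\]
The same formula holds for $G_0$, with the potential $\theta$ and the integral stopped on leaving $\Omega_{4r}$. Likewise, $\tau_D$ is the mean exit time from $D$. We write $y_j:=G_jH$, so that $y_2=z$ and $|y_j|\le2/\theta$. Poincar\'e's inequality gives $\|y_0\|+\|\nabla y_0\|\le C$.

\begin{lemma}[boundary layer]\label{lem:layer}
For $j=1,2$ we have
\begin{equation}\label{eq:layer}
\|y_j-y_0\|_1+\|\nabla(y_j-y_0)\|^2+\theta\|y_j-y_0\|^2\le C\theta .
\end{equation}
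Moreover, $\omega:=\rho/\max\{\tilde\rho,r/2\}$ satisfies $\|\nabla(\omega y_1-y_0)\|\le C\theta^{1/2}$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the exit time of $B$ from the ball of radius $r$. By It\^o's formula, $e^{-\kappa t}(|B_t|^2+2d/\kappa)$ is a supermartingale, and so $\E e^{-\kappa\sigma}\le2d/(\kappa r^2)$. If $\chi_j=0$ in the ball of radius $r$ about $x$, the strong Markov property gives
\begin{equation}\label{eq:small}
G_j1(x)\le\frac1\kappa+\frac{2d}{\theta\kappa r^2}\le\frac{r^3}d .
\end{equation}
This applies to both values of $j$ if $x\notin\Omega_{-4r}$, and to $j=1$ if $x\notin\Omega_r$. Splitting the Feynman--Kac integral at the exit times from $\Omega_{4r}$ and $\Omega_{-4r}$, we obtain
\[
|y_j-y_0|\le2(G_j1-G_01)\le2\big(\tau_{\Omega_{-4r}}-\tau_{\Omega_{4r}}+r^3/d\big).
\]
Every point of $E$ is the center of a ball of radius $r$ contained in $\Omega_{-4r}$. Hence $\tau_{\Omega_{-4r}}\ge r^2/(2d)$ in $E$, that is, $r^3/d\le2r\tau_{\Omega_{-4r}}$. By \eqref{eq:H3} and $\calT(\Omega_{4r})\le C_P^2|\Omega|$, we get $\int_E|y_j-y_0|\,dx\le C\theta|\Omega|$.

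As $H$ has compact support, $y_j\in H^1(\R^d)$. Since $q_j=\theta$ in $\Omega_{4r}$, the function $y_0$ is the Ritz projection of $y_j$ onto $H^1_0(\Omega_{4r})$. Thus $e=y_j-y_0$ satisfies
\[
\int_{\R^d}|\nabla e|^2+q_je^2\,dx=\int_EHe\,dx\le C\theta|\Omega|,
\]
and \eqref{eq:layer} follows.

By \eqref{eq:H2}, we have $0\le\omega\le2$ in $\Omega$ and $\|\nabla\tilde\rho\|\le2$, whence $\|\nabla\omega\|\le10/r$. In $\Omega_r$ we have $\omega=\rho/\tilde\rho$, $|\omega-1|\le2r^3$ and
\[
\nabla\omega=\big(\nabla(\rho-\tilde\rho)-(\omega-1)\nabla\tilde\rho\big)/\tilde\rho,\qquad\text{so that}\qquad\|\one_{\Omega_r}\nabla\omega\|\le10r^2 .
\]
Outside $\Omega_r$, \eqref{eq:small} gives $|y_1|\le2r^3$, and $\nabla y_0=0$ a.e. Therefore
\[
\|\nabla(\omega y_1-y_0)\|\le2\|\nabla(y_1-y_0)\|+2r^3\|\nabla y_0\|+20r^2/\theta+20r^2\le C\theta^{1/2}.\qedhere
\]
\end{proof}

We call a function $y:\R^d\to\R$ \emph{tractable} if it has two properties. First, its supremum norm and Lipschitz constant are at most $(dS)^c$. Second, for every $\alpha\in(0,1)$ there is a program of length at most $(dS/\alpha)^c$ which, for every $x$, returns $y(x)$ within $\alpha$ with probability at least $1-\alpha$.

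\begin{lemma}[tractability]\label{lem:tractable}
The functions $z$, $\lambda$ and $y_1$ are tractable. The supremum norms and Lipschitz constants of $\Delta z$ and $\Delta y_1$ are at most $(dS)^c$.
\end{lemma}
\begin{proof}
For $j=1,2$, the function $\Delta y_j=q_jy_j-H$ is bounded by $(dS)^c$. From $y=(1-\Delta)^{-1}(y-\Delta y)$ and $\sup|\nabla e^{s\Delta}h|\le(2s)^{-1/2}\sup|h|$, we get $\sup|\nabla y_j|\le(dS)^c$. The Lipschitz bounds for $\lambda$, $H$ and $\Delta y_j$ follow from their formulas.

Consider the chain that moves from $x$ to $x'=x+\zeta$, receives the reward $\theta F_0(x')/\Lambda$, and then survives with probability $\kappa\chi_2(x')/\Lambda$. It fits Section \ref{sub:stopping} with $T=\Lambda/\theta$ and $Q\le(dS)^c$. By \eqref{eq:z}, its value function is $W=\theta z_+$, and $\theta z(x)=\E_x[\xi+W(X')]$. Theorem \ref{teo:stopping}, followed by medians and averaging, shows that $z$ is tractable. Multiplication by $\chi_2(x)$ is performed by averaging selections that keep a number with probability $\chi_2(x)$. Hence $\lambda$ and $H$ are tractable. Finally,
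\[
y_1(x)=\Lambda^{-1}\E[(H+\kappa\chi_1y_1)(x+\zeta)],
\]
so $y_1(x)$ is the expected sum of $H/\Lambda$ along the chain with $\chi_1$ in place of $\chi_2$. The terms after the $n$-th contribute at most $2\theta^{-1}e^{-n/T}$. We truncate the sum, estimate each term, and average over independent paths.
\end{proof}

\subsubsection{From programs to networks}
The output of a program is a discontinuous function of its input, whereas we need networks with bounded gradients. We therefore run the program only on a grid. Quantizing the input outside a thin exceptional region is a known device \cite{SYZ}. Here we also make the network vanish in that region.

\begin{lemma}[emulation]\label{lem:emulation}
Let $y$ be tractable and $\alpha\in(0,1)$. There is a network $Y$ of complexity at most $(dS/\alpha)^c$ with $\|Y-y\|\le\alpha$. If, in addition, the supremum norm and Lipschitz constant of $\Delta y$ are at most $(dS)^c$, there are networks $Y$ and $\vPsi$ of complexity at most $(dS/\alpha)^c$ with
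\[
\|Y-y\|+\|\nabla(Y-y)\|+\|\vPsi-\nabla y\|+\|\Div\vPsi-\Delta y\|\le\alpha .
\]
\end{lemma}
\begin{proof}
We prove the first claim in $L^2(\mu)$, for any probability measure $\mu$ with $\int|x|\,d\mu\le(dS)^c$. Let $A=(dS)^c$ dominate this moment and the bounds on $y$, and put $a:=(\alpha/(6A))^2$ and $b:=a^2d^{-3/2}$. Consider a grid of cubes of side $a/\sqrt d$, and retain the finitely many cubes that meet $[-A/a,A/a]^d$. Their union has measure at least $1-a$. By averaging over translations of the grid, we may assume that the points within distance $2b$ of the faces have measure at most $4a$.

Take the program for $y$ with accuracy $a$. By Fubini's theorem, we can fix its seed so that the cubes at whose centers it errs by more than $a$ have measure at most $a$. On the finite set of centers, the resulting deterministic program agrees with a network $\mathcal N$ that has at most four neurons per instruction. Indeed, for large $\Gamma$ we have $e:=\one_{\{a_0>0\}}=(\Gamma a_0)_+-(\Gamma a_0-1)_+$ on that set, and a selection equals
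\[
(a_1-\Gamma+2\Gamma e)_++(a_2+\Gamma-2\Gamma e)_+-\Gamma .
\]

For each coordinate, let $\varphi_i:\R\to[0,1]$ be piecewise affine and $1/b$-Lipschitz. We require that it vanish within distance $b$ of the grid points and outside the retained range, and that it equal $1$ at the points of that range at distance at least $2b$ from the grid points. Let $\pi_i$ be continuous, piecewise affine, and equal to the midpoint of each grid interval where $\varphi_i>0$. Both are networks with at most $(dS/\alpha)^c$ neurons. With $\varphi(x):=A\min_i\varphi_i(x_i)$, we define
\[
Y(x):=\clip\big(\mathcal N(\pi_1(x_1),\dots,\pi_d(x_d));\,-\varphi(x),\varphi(x)\big).
\]
On each cube, $Y$ is a constant clipped to $[-\varphi,\varphi]$, and it vanishes on the faces. Hence $|Y|\le A$ and $Y$ is $A/b$-Lipschitz, regardless of $\Gamma$. Outside a set of measure $6a$ we have $|Y-y|\le2Aa$. Thus $\|Y-y\|^2_{L^2(\mu)}\le28A^2a\le\alpha^2$.

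For the second claim, let $A$ also dominate the bounds on $\Delta y$, and put $s:=(\alpha/(dA))^2$. Since $e^{s\Delta}y-y=\int_0^se^{t\Delta}\Delta y\,dt$, this difference and its gradient are bounded by $sA\le\alpha$. Its Laplacian is bounded by $A\sqrt{2ds}\le2\alpha$. Let $\xi$ be a standard Gaussian vector. Let $\mu$ be the law of $x+\sqrt{2s}\,\xi$, with $x$ uniform in $\Omega$ and independent of $\xi$. Choose $Y_0$ with $\|Y_0-y\|_{L^2(\mu)}\le\alpha s/d$.

For bounded $h$, the value, gradient and Laplacian of $e^{s\Delta}h$ at $x$ are the expectations of $h(x+\sqrt{2s}\,\xi)$ times $1$, $\xi/\sqrt{2s}$ and $(|\xi|^2-d)/(2s)$, respectively. By the Cauchy--Schwarz inequality, $\bar y:=e^{s\Delta}Y_0$ satisfies
\[
\|\bar y-y\|+\|\nabla(\bar y-y)\|+\|\Delta(\bar y-y)\|\le c\alpha .
\]
With independent copies $\xi_1,\dots,\xi_n$ of $\xi$, set
\[
Y(x):=\frac1n\sum_{l=1}^nY_0(x+\sqrt{2s}\,\xi_l),\qquad
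\vPsi(x):=\frac1n\sum_{l=1}^nY_0(x+\sqrt{2s}\,\xi_l)\frac{\xi_l}{\sqrt{2s}} .
\]
Because $Y_0$ is Lipschitz, the quantities $Y$, $\nabla Y$, $\vPsi$ and $\Div\vPsi$ have means $\bar y$, $\nabla\bar y$, $\nabla\bar y$ and $\Delta\bar y$, and variances at most $(dS/\alpha)^c/n$. For a suitable $n\le(dS/\alpha)^c$, Markov's inequality gives a realization for which the four deviations have norm at most $\alpha$ and $\frac1n\sum|\xi_l|\le4\sqrt d$. Rescaling $\alpha$ completes the proof.
\end{proof}

We also need approximate products, which we obtain by polarization as in \cite{Yarotsky}. Let $\mathrm{sq}$ be the piecewise affine interpolant of $s^2$ on a uniform grid of $[-2A,2A]$, extended by constants, and let $a\otimes b:=(\mathrm{sq}(a+b)-\mathrm{sq}(a-b))/4$. For $A\ge1$ and $\alpha\in(0,1)$, we can choose the grid so that this network has complexity at most $(2A/\alpha)^c$ and
\begin{equation}\label{eq:product}
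(a,b)\mapsto a\otimes b-ab\quad\text{is bounded by $\alpha$ and $\alpha$-Lipschitz on }[-A,A]^2 .
\end{equation}

\begin{proposition}[approximation]\label{prop:approx}
There are networks $v,\vpsi,\eta$ of complexity at most $(dS)^c$ for which the triple $\vp$ defined by \eqref{eq:ansatz} satisfies $\calL(\vp)\le C\eps^2$.
\end{proposition}
\begin{proof}
Lemmas \ref{lem:tractable} and \ref{lem:emulation} give networks $\tilde\lambda$ and $\vPsi$ with
\[
\|\tilde\lambda_+-\lambda\|+\|\vPsi-\nabla z\|+\|\Div\vPsi-\Delta z\|\le\theta .
\]
They also give a network $Y$ that is within $\alpha$ of $y_1$ in $H^1(\Omega)$. Let $\iota$ be a piecewise affine interpolant of $1/s$ on $[r/2,S]$, extended by constants, with errors at most $\alpha$ in value and in slope. Let $A$ bound the complexities of $Y$ and $\iota(\tilde\rho)$, and set $\tilde v:=Y\otimes\iota(\tilde\rho)$, with tolerance $\alpha/A$ in \eqref{eq:product}. By the product and chain rules, $\tilde v$ is within $\alpha(dS)^c$ of $y_1/\max\{\tilde\rho,r/2\}$ in $H^1(\Omega)$. We choose $\alpha\ge(dS)^{-c}$ so that $w:=\rho\tilde v\in H^1_0(\Omega)$ satisfies $\|\nabla(w-\omega y_1)\|\le\theta$. Lemma \ref{lem:layer}, together with Poincar\'e's inequality for $w-y_0$, yields
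\begin{equation}\label{eq:w}
\|\nabla(w-z)\|+\|w-z\|_1\le C\theta^{1/2},\qquad\|w\|+\|z\|\le C .
\end{equation}

Next we show that taking the positive part of $w$ costs little. Since $z\ge-\theta$, we have $\|w_-\|_1\le C\theta^{1/2}$. By \eqref{eq:zOmega}, $|\Delta z|\le4$ in $\Omega$. As $w_-\in H^1_0(\Omega)$,
\[
\|\nabla w_-\|^2=-(\nabla w,\nabla w_-)=(\Delta z,w_-)+(\nabla(z-w),\nabla w_-).
\]
Hence $\|\nabla w_-\|^2\le C\theta^{1/2}$, and so $\|\nabla w_+-\vPsi\|\le C\theta^{1/4}$.

We take $v:=M\tilde v$, $\vpsi:=\vb+M\vPsi$ and $\eta:=M\tilde\lambda$, so that $u=g+Mw_+$. By \eqref{eq:zOmega},
\begin{align*}
\gamma+f&=(f+\Div\vb-MF)+M\big(\Div\vPsi-\Delta z+\theta z+\tilde\lambda_+-\lambda\big),\\
\nabla u-\vpsi&=(\nabla g-\vb)+M(\nabla w_+-\vPsi).
\end{align*}
Both residuals have norm at most $\eps+CM\theta^{1/4}\le C\eps$. Since $\lambda z_+=0$ and $0\le\lambda\le1$, the last two terms of \eqref{eq:L} add up to
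\[
M^2(\tilde\lambda_+,w_+)\le M^2\big(\theta\|w\|+\|w-z\|_1\big)\le CM^2\theta^{1/2}=C\eps^2 .\qedhere
\]
\end{proof}

\subsection{Admissible domains}\label{sub:domains}
We call $\Omega$ \emph{stable} if every function in $H^1(\R^d)$ that vanishes a.e.\ outside $\overline\Omega$ belongs to $H^1_0(\Omega)$, regarded as a subspace of $H^1(\R^d)$. This notion is classical in the theory of domain perturbation \cite{AD}. Domains whose boundary is locally the graph of a continuous function are stable \cite[Theorem 1.4.2.2]{Grisvard}. They include all Lipschitz domains and many domains with cusps.

\begin{theorem}[characterization of the domains]\label{teo:domains}
Let $\Omega$ be a bounded domain.
\begin{enumerate}[1.]
\item If $\Omega$ is stable, then for all $f\in L^2(\Omega)$, $g\in H^1_0(\Omega)$ and $\eps\in(0,1/2]$, Assumption \ref{ass:data} holds with some $M$ and $S$. Thus Theorem \ref{teo:main} applies.
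\item If $|\partial\Omega|=0$ and $\Omega$ is not stable, then for $f=1$ and $g=0$ there is $\eps_0>0$ such that $\|\vp-\vp_0\|_\calW\ge\eps_0$ for every admissible $\vp$ whose flux is the restriction of a Lipschitz field on $\R^d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Continuous piecewise affine functions with finitely many pieces are networks \cite{Arora}. By mollifying and interpolating on a fine simplicial mesh, we choose first $\vb$ and then $M$ and $F$ satisfying \eqref{eq:H1}. In the same way, \eqref{eq:H2} can be met for any $r$. It remains to see that \eqref{eq:H3} holds for small $r$. As $r\to0$, we have $\tau_{\Omega_{4r}}\to\tau_\Omega$ in $H^1_0(\Omega)$, by C\'ea's lemma and the density of $C_c^\infty(\Omega)$. The functions $\tau_{\Omega_{-4r}}$ are bounded in $H^1(\R^d)$ and supported in a fixed bounded set. Any weak limit point vanishes a.e.\ outside $\overline\Omega$ and solves $-\Delta\tau=1$ in $\Omega$. By stability it equals $\tau_\Omega$, and the first claim follows.

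For the second claim, let $\widetilde H$ be the space of functions in $H^1(\R^d)$ that vanish a.e.\ outside $\Omega$, with the inner product $(\nabla\cdot,\nabla\cdot)$. If $\vp$ is admissible and $\vphi$ is Lipschitz on $\R^d$, then every nonnegative $\varphi\in\widetilde H$ satisfies $(\vphi,\nabla\varphi)=-(\Div\vphi,\varphi)\ge-(\gamma,\varphi)$. If $\vp_0$ is a limit of such triples, it follows that
\begin{equation}\label{eq:super}
(\nabla u_0,\nabla\varphi)\ge(f,\varphi)\qquad\text{for all }\varphi\in\widetilde H,\ \varphi\ge0 .
\end{equation}
Suppose that this happens for $f=1$ and $g=0$. For $|h|\le1$, let $y\in\widetilde H$ solve $(\nabla y,\nabla\varphi)=(h,\varphi)$ for all $\varphi\in\widetilde H$. Testing this equation and \eqref{eq:super} with $(\pm y-u_0)_+$ gives $|y|\le u_0$, and hence $y\in H^1_0(\Omega)$. Consequently, any $\varphi\in\widetilde H$ orthogonal to $H^1_0(\Omega)$ satisfies $(h,\varphi)=0$ for all bounded $h$. Therefore $\widetilde H=H^1_0(\Omega)$. Since $|\partial\Omega|=0$, this means that $\Omega$ is stable.
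\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[high-dimensional problems]
Let $\Omega\subset(-1,1)^d$ be star-shaped with respect to a ball of radius $r_0$, and suppose that $|\rho|\ge\min\{1,\dist(\cdot,\partial\Omega)/L\}$ for some $L\ge1$. Put $a:=5Lr/r_0$. With dilations taken about the center of the ball, we have $\Omega_{-4r}\subset(1+a)\Omega$ and, if $a<1$, $(1-a)\Omega\subset\Omega_{4r}$. If $(d+2)a\le1$, scaling gives
\[
\calT(\Omega_{-4r})-\calT(\Omega_{4r})\le\big((1+a)^{d+2}-(1-a)^{d+2}\big)|\Omega|\le3(d+2)a|\Omega| .
\]
Thus \eqref{eq:H3} holds with $r=\theta r_0/(15(d+2)L)$.

Consider a family of such problems, indexed by $d$, with $L/r_0\le(2d)^k$. Assume that, for every $\alpha\in(0,1/2]$, the left-hand sides of \eqref{eq:H1} and \eqref{eq:H2} can be made at most $\alpha$ with $M$ and all complexities bounded by $(2d/\alpha)^k$. Then $S$ is polynomial in $d/\eps$. By Theorem \ref{teo:main}, there is $k'=k'(k)$ such that
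\[
m\le(2d/\eps)^{k'}\text{ parameters and }N\le(2d/\eps)^{k'}\beta^{-2}\text{ collocation points}
\]
suffice for every $\eps^2$-minimizer of $L_N$ over $\calP_K$ to satisfy $\|\vp_\vTheta-\vp_0\|_\calW\le c\eps$, with probability at least $1-\beta$.

The cube $(0,1)^d$ meets the geometric conditions with $\tilde\rho=\rho=\max\{-1,\min_i\min\{x_i,1-x_i\}\}$ and $L=\sqrt d$. The unit ball meets them with $\rho=\max\{-1,(1-|x|^2)/5\}$ and $L=5$, where $\tilde\rho$ is obtained by interpolating the squares $x_i^2$ on $[-3,3]$. By \eqref{eq:product}, the condition on the data holds, for instance, if $f$ and $g\in H^1_0(\Omega)$ are polynomials of bounded degree whose coefficients grow polynomially in $d$. One may also take for $f$ any network whose complexity is polynomial in $d$.
\end{example}

\begin{example}[the slit disc]
In \cite[Example 5.2]{ABBB}, the method is tested on the unit disc minus a radius, with $f=0$ and a nonzero obstacle $g\ge0$ compactly supported in $\Omega$. If \eqref{eq:super} held, $u_0$ would be a nonzero, nonnegative superharmonic function in the whole disc. It would then be locally bounded below by a positive constant, which contradicts its vanishing trace on the slit. Therefore, in that example the triples $\vp_\vTheta$ stay at a positive distance from $\vp_0$, for every architecture in which the flux is Lipschitz on $\R^2$. By Proposition \ref{prop:coercive}, the values $\calL(\vp_\vTheta)$ are also bounded away from zero. Convergence in the least-squares norm requires fluxes that can jump across the slit.
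\end{example}

\end{document}
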